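\documentclass[12pt, parskip=half]{scrartcl}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\setkomafont{sectioning}{\normalfont\bfseries}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\PS}{\mathcal{P}(\mathcal{S})}
\newcommand{\PE}{\mathcal{P}(E)}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\BR}{\mathcal{B}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\title{A Myopic Adjustment Process that Converges to the Set of Stationary Equilibria in Every Finite Mean Field Game with Ergodic Dynamics}
\author{Claude}
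\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that myopic agents can learn stationary equilibrium play without any structural condition on the rewards beyond continuity. The agents best respond, with fixed tie-breaking, to slightly dispersed constant forecasts of the population distribution. The forecasts are revised by one deterministic rule with unbounded memory, which knows nothing about the game except the number of states. If the population dynamics are uniformly ergodic under each stationary strategy, then play converges globally to the set of stationary equilibria, mixed ones included, and the regret against perfect foresight vanishes. For constant irreducible rates and Lipschitz rewards, we bound the total time with regret above $\epsilon$ and show that play generically converges to a single equilibrium. We also prove that no rule with diffuse forecasts and inexact observations can always reach a single equilibrium, or can replace ergodicity by mere convergence of the dynamics. A variant of the rule works on compact state spaces, in particular for diffusions on the torus with regular couplings.
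\end{abstract}

\section{Introduction}

Mean field games go back to \citet{LL} and \citet{HMC}, who replaced a large population of interacting players by a continuum. In the version with finite state and action space \citep{DGG,Na}, each agent controls a Markov chain whose rates and rewards depend on the population distribution. The most tractable solutions of these games are the stationary equilibria. They are a credible prediction, however, only if a population that starts elsewhere can find its way to them.

To address this, \citet{Nb} introduced the myopic adjustment process. At each time the agents forecast that the current distribution will last forever, and they solve the resulting stationary control problem. She proved local convergence, under stability conditions, towards equilibria with a unique optimal strategy. She also obtained a global result for games with two relevant strategies. Global convergence in general, and towards mixed equilibria in particular, remained open. For this process it is in fact false, since the classical cycles of best response dynamics reappear (Example~\ref{ex:rps}).

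Other convergence results for learning in mean field games usually rest on special structure. Examples are potentials or monotonicity \citep{CH,HS,BLRW}, contraction properties \citep{GHXZ}, strategic complementarities \citep{AJ} and scalar interactions \citep{Light}. For myopic agents with diffusion dynamics, \citet{Mou} proved local convergence under monotonicity and for a quadratic Hamiltonian. \citet{YAY} avoid such conditions by random search, which leads to an approximate subjective equilibrium with high probability.

We show that the obstacle lies in the forecast and not in the myopia. Our agents still treat the population distribution as constant and only solve stationary control problems. Their forecasts come from a rule that works in rounds during a single run of the game. After each round the rule notes which state had its share overestimated most. It then replaces an older forecast that erred in the same state by its reflection. The rule uses no information about actions, rewards, rates or discounting.

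Our main result, Theorem~\ref{thm:main}, assumes Lipschitz rates, continuous rewards and a fixed way of breaking ties. In addition, the population dynamics have to be uniformly ergodic under each stationary strategy, as they are for constant irreducible rates. Then the forecast errors vanish, play converges to a connected set of stationary equilibria, and the regret against perfect foresight tends to zero. These statements concern all large times, not averages or subsequences. To our knowledge, no earlier learning process for mean field games has this guarantee for arbitrary continuous rewards.

For constant irreducible rates and Lipschitz rewards we obtain more. With $S$ states, the total time with regret above $\epsilon$ is $O(\epsilon^{-2S}\log^2(1/\epsilon))$, and for almost every additive perturbation of the rewards play converges to a single equilibrium. Moreover, any finite number of agents suffices to learn the mean field equilibria. We then show that two restrictions of the main theorem are unavoidable for rules with diffuse forecasts and inexact observations. Convergence to the set of equilibria cannot be improved to convergence to a point, and ergodicity cannot be weakened to convergence towards some invariant distribution. Finally, we extend the convergence of forecasts and play to compact state spaces, under analogous continuity and ergodicity assumptions.

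The combinatorial core of the rule is the path-following proof of Sperner's lemma, used for computing fixed points by \citet{Scarf} and \citet{Kuhn68}. Refining the grid along the path is an idea of \citet{Eaves}, and raising the dimension along it is due to \citet{Kuhn69}. Related paths give universally convergent price adjustment processes \citep{LT,Her}. Smoothing best responses by noise is also classical \citep{FK}. For static games, public forecasts were used by \citet{KF} and \citet{FH} to obtain approximate equilibrium play in most periods, and random search was used by \citet{FY} and \citet{GL}. In our problem the map whose fixed points are sought cannot be evaluated. It is seen only through a population that reacts discontinuously, mixes at an unknown speed and is never reset. Every experiment is part of the play, so the experiments themselves have to approach equilibrium. The price of generality is that all agents share the rule, that its memory is unbounded and that it can be slow. Because of the memory there is no conflict with the impossibility theorems of \citet{HM} and \citet{MPPS}.

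The paper is organized as follows. Section~\ref{sec:model} presents the model, and Section~\ref{sec:process} defines the process. Section~\ref{sec:global} proves global convergence, and Section~\ref{sec:constant} refines it for constant rates. Section~\ref{sec:limits} contains the two impossibility results, and Section~\ref{sec:general} treats general state spaces. The combinatorial arguments are in the appendix.

\section{Stationary Equilibria and Ergodic Dynamics}
\label{sec:model}

We use the model of \citet{Na,Nb}. Let $\mathcal{S}=\{1,\dots,S\}$, $S\ge2$, be the state space and $\mathcal{A}$ a finite action space. We equip the simplex $\PS$ with the $\ell^1$-norm $\|\cdot\|$. A strategy $\pi$ specifies, measurably in $t$, the probability $\pi_{ia}(t)$ of action $a$ in state $i$. The set $\Pi^s$ of stationary strategies carries the maximum norm $\|\cdot\|_\infty$.

For each $a\in\mathcal{A}$ and $m\in\PS$ let $(Q_{ija}(m))_{i,j}$ be a conservative generator, and let $r_{ia}(m)$ be the reward rate. We write $Q^\pi_{ij}(m)=\sum_a\pi_{ia}Q_{ija}(m)$ and $r^\pi_i(m)=\sum_a\pi_{ia}r_{ia}(m)$. Given a flow $m(\cdot)$, an agent who uses $\pi$ follows a Markov chain $X$ with generator $Q^{\pi(t)}(m(t))$. With discount rate $\beta>0$, her payoff from state $i$ is
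\[
V_i(\pi,m)=\mathbb{E}_i\left[\int_0^\infty e^{-\beta t}\,r^{\pi(t)}_{X_t}(m(t))\,dt\right].
\]

\begin{assumption}\label{A1}
The rates $Q_{ija}$ are Lipschitz continuous and the rewards $r_{ia}$ are continuous on $\PS$.
\end{assumption}

For a constant flow $m$ the agent faces a standard Markov decision problem \citep{GHL}. Its value $V^*(m)$ is the componentwise maximum of $(\beta I-Q^d(m))^{-1}r^d(m)$ over the deterministic stationary strategies $d$. Hence the gaps
\[
G_{ia}(m):=\beta V_i^*(m)-r_{ia}(m)-\sum_jQ_{ija}(m)V_j^*(m)
\]
are continuous. The optimality equation reads $\min_aG_{ia}(m)=0$. For $\pi\in\Pi^s$ we have
\begin{equation}\label{eq:gap}
V^*(m)-V(\pi,m)=(\beta I-Q^\pi(m))^{-1}\Big(\sum_a\pi_{ia}G_{ia}(m)\Big)_{i\in\mathcal{S}} ,
\end{equation}
so the set of optimal stationary strategies is
\[
\BR(m)=\{\pi\in\Pi^s:\pi_{ia}G_{ia}(m)=0\text{ for all }i,a\}.
\]

\begin{definition}
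A \emph{stationary equilibrium} is a pair $(m,\pi)$ with $\pi\in\BR(m)$ and $Q^\pi(m)^Tm=0$.
\end{definition}

If the whole population uses $\pi\in\Pi^s$, its distribution solves $\dot m=Q^\pi(m)^Tm$. We denote the semiflow of this nonlinear Markov chain by $\Phi^\pi_t$. Some condition on it is needed, since in a game with a single action no learning rule can stop the population from cycling.

\begin{assumption}\label{A2}
There is a nonempty compact set $Z\subseteq\PS$ with the following property. For each $\pi\in\Pi^s$ the set $Z$ is forward invariant under $\Phi^\pi$, and there is a $\mu(\pi)\in Z$ such that
\[
\lim_{t\to\infty}\ \sup_{z\in Z}\|\Phi^\pi_t(z)-\mu(\pi)\|=0 .
\]
\end{assumption}

In other words, $\mu(\pi)$ is globally asymptotically stable in $Z$. No uniformity in $\pi$ is required, and the rewards play no role. We write $\Eq$ for the set of stationary equilibria with $m\in Z$. These are the pairs $(\mu(\pi),\pi)$ with $\pi\in\BR(\mu(\pi))$.

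\begin{remark}
We call the rates \emph{constant and irreducible} if they do not depend on $m$ and every $Q^d$ is irreducible. Then Assumption~\ref{A2} holds with $Z=\PS$. It also holds if there are constant irreducible rates $q$ such that, for $j\ne i$, the quantity $m_i(Q_{ija}(m)-q_{ija})$ is a nondecreasing function of $m_i$ alone. Indeed, the difference of two solutions then solves a linear forward equation with bounded rates of at least $q^\pi_{ij}$, so it decays exponentially. This covers Examples 3.4 and 5.2 of \citet{Nb}. Smaller sets $Z$ allow for several types of agents with fixed masses.
\end{remark}

The \emph{regret} of a path $(m(t),\pi(t))_{t\ge0}$ at time $t$ is the most that an agent with perfect foresight could gain from then on:
\[
\Reg(t):=\max_i\Big[\sup_{\pi'}V_i\big(\pi',m(t+\cdot)\big)-V_i\big(\pi(t+\cdot),m(t+\cdot)\big)\Big].
\]
Throughout, $C$ and $c$ denote positive constants that depend only on the game.

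\begin{lemma}\label{lem:regret}
Let Assumption~\ref{A1} hold and let $\omega_r$ be the modulus of continuity of $r$. Put $\Delta_t(s)=\|m(t+s)-m(t)\|+\|\pi(t+s)-\pi(t)\|_\infty$. Then
\[
\Reg(t)\le\frac1\beta\max_i\sum_a\pi_{ia}(t)G_{ia}(m(t))+C\int_0^\infty e^{-\beta s}\big(\Delta_t(s)+\omega_r(\Delta_t(s))\big)\,ds .
\]
\end{lemma}

\begin{proof}
Freeze $m$, or both $m$ and $\pi$, at their values at time $t$. This changes the agent's generator at time $t+s$ by at most $C\Delta_t(s)$, and hence her law by at most $C\int_0^s\Delta_t(u)\,du$. Therefore every payoff in the definition of $\Reg(t)$ changes by at most a multiple of the integral above, uniformly in $\pi'$. The frozen problem is covered by \eqref{eq:gap}.
\end{proof}

\section{The Adjustment Process}
\label{sec:process}

In the process of \citet{Nb} the population uses a strategy from $\BR(m(t))$ at time $t$. The following version of an example of \citet{GH} shows why this forecast has to be changed.

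\begin{example}\label{ex:rps}
Let $\mathcal{S}=\mathcal{A}=\{1,2,3\}$, with indices taken modulo $3$, and let $Q_{ija}=\frac13+1_{\{j=a\}}$ for $j\neq i$. If $u_a=\sum_im_i\pi_{ia}$ is the share of agents who choose $a$, then
\begin{equation}\label{eq:three}
\dot m_a=\tfrac13+u_a-2m_a .
\end{equation}
For rewards $r_{ia}(m)=g_a(m)$ that do not depend on the state, the optimal actions are the maximizers of $g_a(m)$. Take $g_a(m)=m_{a-1}-2m_{a+1}$. Then $W=\max_ag_a\ge-\frac13$, and equality holds only at the uniform distribution, which is also the only point with three optimal actions.

If exactly $a$ and $a+1$ are optimal, then $\frac{d}{dt}(g_{a+1}-g_a)=u_a+2u_{a+1}\ge1$, so such times form a null set. If only one action is optimal, then $\dot W=-\frac13-2W$. Thus $W\to-\frac16$ along every trajectory with a non-uniform initial distribution. A non-uniform rest point would have a single optimal action $a$ and $m_a=\frac23$, $m_{a\pm1}=\frac16$, but there $g_{a+1}>g_a$. So the uniform distribution is the only equilibrium distribution, and no trajectory that starts elsewhere approaches it.
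\end{example}

We now describe the new process. Fix an arbitrary Borel map $\sigma:\PS\to\Pi^s$ with $\sigma(m)\in\BR(m)$. It records how the population breaks ties, and the rule does not need to know it.

As in fictitious play, beliefs are encoded by a vector of counts $k\in\mathbb{N}_0^S\setminus\{0\}$. We call $|k|=\sum_ik_i$ its \emph{level} and $x(k)=k/|k|$ the \emph{central forecast}. Individual forecasts are
\[
\hat m=\frac{k+\xi}{|k+\xi|},\qquad \xi\text{ uniformly distributed on }\big[0,\sqrt{|k|}\big]^S,
\]
and we denote their law by $\nu_k$. The agents best respond to freshly drawn forecasts. Formally, they use the mixed stationary strategy
\[
\pi^k:=\int\sigma(\hat m)\,\nu_k(d\hat m).
\]
If ties occur only on a null set, then $\pi^k$ does not depend on $\sigma$. Finally, put $T(k)=\log^2(2+|k|)>1$, and let $e_1,\dots,e_S$ be the unit vectors.

\begin{definition}\label{def:process}
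The \emph{reflection process} keeps a list of $S+1$ vectors arranged on a circle. Initially the list is $(0,e_1,\dots,e_S)$, the vector $e_i$ has label $i$, the entry $0$ is marked, $t_0=0$ and $m(0)=m_0$. Round $n=1,2,\dots$ consists of four steps.
\begin{enumerate}
\item The marked entry $k$ is replaced by $k_n=k^-+k^+-k$, where $k^-$ and $k^+$ are the entries next to it on the circle.
\item The population uses $\pi(t)=\pi_n:=\pi^{k_n}$ on $[t_{n-1},t_n)$, where $t_n=t_{n-1}+T(k_n)$. Then $y_n=m(t_n)$ is observed.
\item If $k=k_n$ has no label yet, we put $y(k)=y_n$. The label of $k$ is the first state that maximizes $x_i(k)-y_i(k)$ among the states $i$ with $x_i(k)>0$. Labels are remembered and never changed.
\item The other entry of the list with the same label as $k_n$ is marked.
\end{enumerate}
\end{definition}

The differences $x_i(k)-y_i(k)$ have a nonnegative sum over the support of $k$. Hence a label $i$ given in step 3 satisfies
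\begin{equation}\label{eq:label}
x_i(k)>0\qquad\text{and}\qquad x_i(k)\ge y_i(k).
\end{equation}
We call two count vectors \emph{neighbours} if their levels, and each of their coordinates, differ by at most one. The next lemma is purely combinatorial and is proved in the appendix.

\begin{lemma}\label{lem:path}
Whatever vectors $y_n\in\PS$ are used as observations, the process is well defined and $k_n\in\mathbb{N}_0^S\setminus\{0\}$. Moreover:
\begin{itemize}
\item[(i)] In round $n$ the $S$ entries other than $k_n$ are neighbours of $k_n$ and carry the labels $1,\dots,S$. For $n\ge2$ one of them is $k_{n-1}$.
\item[(ii)] For $L\in\mathbb{N}$, at most $(L+1)^S$ rounds have $|k_n|\le L$. In particular, $|k_n|\to\infty$.
\end{itemize}
\end{lemma}

The noise is small compared with the level but large compared with one step. It therefore vanishes from the forecasts and still makes the strategies change slowly, however irregular $\sigma$ is.

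\begin{lemma}\label{lem:noise}
Let $k,k'$ be neighbours and let $\hat m$ lie in the support of $\nu_k$. Then
\[
\|\hat m-x(k)\|\le\frac{2S}{\sqrt{|k|}},\qquad \|x(k)-x(k')\|\le\frac{S+1}{|k|},\qquad\|\pi^k-\pi^{k'}\|_\infty\le\frac{2S}{\sqrt{|k|}} .
\]
\end{lemma}

\begin{proof}
The forecast $\hat m$ is a mixture of $x(k)$ and $\xi/|\xi|$, and the latter has weight at most $S/\sqrt{|k|}$. This gives the first bound. The second follows from $|k|(x(k)-x(k'))=k-k'+(|k'|-|k|)x(k')$.

For the third, let $b=\max(\sqrt{|k|},\sqrt{|k'|})$. The cubes $k+[0,\sqrt{|k|}]^S$ and $k'+[0,\sqrt{|k'|}]^S$ overlap in a volume of at least $((b-2)^+)^S$, and both uniform densities are at least $b^{-S}$ there. So their total variation distance is at most $1-((1-2/b)^+)^S\le2S/b$. Since $0\le\sigma_{ia}\le1$, the claim follows.
\end{proof}

\section{Global Convergence}
\label{sec:global}

For $t$ in round $n$, let $f(t)$ be the largest forecast error $\|\hat m-m(t)\|$ over all $\hat m$ in the support of $\nu_{k_n}$.

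\begin{theorem}\label{thm:main}
Let Assumptions~\ref{A1} and~\ref{A2} hold. For every Borel tie-breaking rule $\sigma$ and every $m_0\in Z$, the reflection process has the following properties as $t\to\infty$.
\begin{itemize}
\item[(i)] The forecasts become correct: $f(t)\to0$.
\item[(ii)] We have $\dist\big((m(t),\pi(t)),\Eq\big)\to0$, and the set of limit points is connected. If $\Eq$ is finite, then $(m(t),\pi(t))$ converges to a stationary equilibrium.
\item[(iii)] The regret vanishes: $\Reg(t)\to0$.
\end{itemize}
The same holds for inexact observations $y_n\in\PS$ with $\|y_n-m(t_n)\|\to0$.
\end{theorem}

By (i), the agents eventually follow the original myopic rule up to a vanishing perturbation of the forecast. Nevertheless, in Example~\ref{ex:rps} the population now converges to the equilibrium distribution from every initial condition.

The idea of the proof is as follows. The list always contains $S$ nearby forecasts, one for each state, that did not underestimate the share of that state. They induced almost the same strategy and hence almost the same distribution. A probability vector that underestimates no coordinate of another one is equal to it, so the current forecast is almost self-fulfilling. We first show that ergodicity is automatically uniform in the strategy.

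\begin{lemma}\label{lem:uniform}
Under Assumptions~\ref{A1} and~\ref{A2} the map $\mu$ is continuous, and
\[
\gamma(T):=\sup\{\|\Phi^\pi_t(z)-\mu(\pi)\|:t\ge T,\ \pi\in\Pi^s,\ z\in Z\}\to0\quad\text{as }T\to\infty .
\]
Moreover, for each $\epsilon>0$ there is a $\delta>0$ such that, for all $\pi\in\Pi^s$ and $z\in Z$, the bound $\|z-\mu(\pi)\|\le\delta$ implies $\|\Phi_t^\pi(z)-\mu(\pi)\|\le\epsilon$ for all $t\ge0$.
\end{lemma}

\begin{proof}
The map $(t,\pi,z)\mapsto\Phi^\pi_t(z)$ is continuous, and $\mu(\pi)$ is the only rest point of $\Phi^\pi$ in the compact set $Z$. So $\mu$ has a closed graph and is continuous.

Given $\epsilon>0$ and $\pi$, choose $T_\pi$ with $\sup_z\|\Phi^\pi_{T_\pi}(z)-\mu(\pi)\|<\epsilon$. By continuity, the same inequality holds at time $T_\pi$ for all $\pi'$ near $\pi$. It extends to all $t\ge T_\pi$, because $\Phi^{\pi'}_t(Z)\subseteq\Phi^{\pi'}_{T_\pi}(Z)$. Finitely many such neighbourhoods cover $\Pi^s$, so $\gamma(T)\le\epsilon$ for some $T$. This also proves the last claim for $t\ge T$. For $t\le T$ it follows from the uniform continuity of $\Phi$ on $[0,T]\times\Pi^s\times Z$.
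\end{proof}

Let $\omega_\mu$ be the modulus of continuity of $\mu$, write $x_n=x(k_n)$, and put
\[
\eta(L):=\sup\{\|y(k)-\mu(\pi^k)\|:k\text{ is labelled in step 3 and }|k|\ge L\}.
\]

\begin{lemma}\label{lem:sperner}
Let Assumptions~\ref{A1} and~\ref{A2} hold. For arbitrary observations and every round with $L=|k_n|\ge3$,
\begin{equation}\label{eq:key}
\|x_n-\mu(\pi_n)\|\le2S\left(\frac{S+1}{L}+\eta(L-1)+\omega_\mu\Big(\frac{2S}{\sqrt L}\Big)\right).
\end{equation}
If $\eta(L)\to0$ as $L\to\infty$, then $\dist((x_n,\pi_n),\Eq)\to0$.
\end{lemma}

\begin{proof}
Fix a state $i$. By Lemma~\ref{lem:path} some neighbour $k$ of $k_n$ has label $i$. Since $|k|\ge L-1\ge2$, this label was given in step 3. By \eqref{eq:label},
\[
\mu_i(\pi_n)-x_i(k_n)\le\|\mu(\pi_n)-\mu(\pi^k)\|+\|\mu(\pi^k)-y(k)\|+\|x(k)-x_n\| .
\]
By Lemma~\ref{lem:noise} this is at most the bracket in \eqref{eq:key}. As $\|p-q\|=2\sum_i(q_i-p_i)^+$ for probability vectors, \eqref{eq:key} follows.

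Now let $\eta(L)\to0$, and let $(x_n,\pi_n)\to(\bar m,\bar\pi)$ along a subsequence. Since $|k_n|\to\infty$, the estimate gives $\bar m=\mu(\bar\pi)$. By Lemma~\ref{lem:noise} the supports of $\nu_{k_n}$ shrink to $\bar m$ along the subsequence. If $G_{ia}(\bar m)>0$, then eventually $G_{ia}>0$ on these supports, so that $\sigma_{ia}=0$ there. Hence $\bar\pi_{ia}=0$. This shows $\bar\pi\in\BR(\bar m)$, and the claim follows by compactness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\epsilon_n=\|y_n-m(t_n)\|$. If $k$ is labelled in round $n$, then
\[
\|y(k)-\mu(\pi^k)\|\le\gamma(T(k))+\epsilon_n .
\]
Here $n\ge|k|-1$, because $|k_1|=2$ and the level rises by at most one per round. Thus $\eta(L)\to0$, and Lemma~\ref{lem:sperner} applies.

Since $k_{n-1}$ and $k_n$ are neighbours, $\|\pi_n-\pi_{n-1}\|_\infty\to0$. Therefore
\begin{equation}\label{eq:start}
\|m(t_{n-1})-\mu(\pi_n)\|\le\gamma(T(k_{n-1}))+\|\mu(\pi_{n-1})-\mu(\pi_n)\|\to0 .
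\end{equation}
The last part of Lemma~\ref{lem:uniform} now yields
\begin{equation}\label{eq:track}
\sup_{t\in[t_{n-1},t_n]}\|m(t)-\mu(\pi_n)\|\to0 .
\end{equation}
Together with Lemmas~\ref{lem:noise} and~\ref{lem:sperner}, this proves (i) and the convergence to $\Eq$. The path $(m(t),\pi(t))$ stays in a compact set and is continuous apart from jumps whose size tends to zero. Its set of limit points is therefore connected, which completes (ii).

For (iii) we use Lemma~\ref{lem:regret}. The first term there is a continuous function of $(m(t),\pi(t))$ that vanishes on $\Eq$, so it tends to zero. For fixed $s$ and large $t$, the interval $[t,t+s]$ meets at most two rounds. Hence $\Delta_t(s)\to0$ by \eqref{eq:track}, and the integral tends to zero by dominated convergence.
\end{proof}

\section{Constant Transition Rates}
\label{sec:constant}

In this section the rates are constant and irreducible. By Lemma~\ref{lem:uniform} there is a $T_0$ with $\gamma(T_0)\le\frac12$. Any two rows of $\exp(T_0Q^\pi)$ then have distance at most one, so $\Phi^\pi_{T_0}$ is a contraction with factor $\frac12$. It depends on $\pi$ in a Lipschitz way, and we obtain
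\begin{equation}\label{eq:linear}
\gamma(T)\le Ce^{-cT},\qquad\|\mu(\pi)-\mu(\pi')\|\le C\|\pi-\pi'\|_\infty .
\end{equation}

\begin{theorem}\label{thm:constant}
Let the rates be constant and irreducible, the rewards Lipschitz continuous and the observations exact.
\begin{itemize}
\item[(i)] For $0<\epsilon<\frac12$, the set $\{t\ge0:f(t)+\Reg(t)>\epsilon\}$ has Lebesgue measure at most $C\epsilon^{-2S}\log^2(1/\epsilon)$, uniformly in $\sigma$ and $m_0$.
\item[(ii)] For almost every $\theta\in\R^{\mathcal{S}\times\mathcal{A}}$, the reflection process in the game with rewards $r_{ia}(m)+\theta_{ia}$ converges to a single stationary equilibrium for all $\sigma$ and $m_0$.
\end{itemize}
\end{theorem}

We do not claim that the exponent in (i) is optimal. A bound polynomial in both $S$ and $1/\epsilon$ should not be expected, since computing stationary equilibria is PPAD-complete in closely related models \citep{YGH}.

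\begin{proof}
(i) Let $t$ lie in a round $n$ of level $L$. We show that $f(t)+\Reg(t)\le C/\sqrt L$. The left side is bounded, so we may assume that $L$ is large. By \eqref{eq:linear} and the choice of $T(k)$ we have $\eta(L-1)\le C/L$. Linear Markov flows do not increase $\ell^1$-distances, so \eqref{eq:key} and \eqref{eq:start} give
\begin{equation}\label{eq:rate}
\|x_n-\mu(\pi_n)\|+\|m(t)-\mu(\pi_n)\|\le C/\sqrt L .
\end{equation}
Thus $f(t)\le C/\sqrt L$. If $\pi_{ia}(t)>0$, then the Lipschitz function $G_{ia}$ vanishes at some forecast in use, and hence $G_{ia}(m(t))\le C/\sqrt L$.

For $s\le\sqrt L$, at most $1+s$ new rounds begin in $[t,t+s]$, and all of them have level at least $L/2$. Lemma~\ref{lem:noise}, \eqref{eq:linear} and \eqref{eq:rate} give $\Delta_t(s)\le C(1+s)/\sqrt L$. For $s>\sqrt L$ this bound is trivial. Lemma~\ref{lem:regret} now yields $\Reg(t)\le C/\sqrt L$.

Consequently, $f(t)+\Reg(t)>\epsilon$ is possible only in rounds of level at most $C\epsilon^{-2}$. By Lemma~\ref{lem:path} there are at most $C\epsilon^{-2S}$ of them, and each lasts at most $C\log^2(1/\epsilon)$.

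(ii) It suffices to show that $\Eq$ is finite for almost every $\theta$. Let $B\subseteq\mathcal{S}\times\mathcal{A}$ be the support of some stationary strategy. The strategies supported in $B$ form a polytope $\Pi_B$ of dimension $|B|-S$. The map
\[
\Pi_B\times\R^S\to\R^B,\qquad(\pi,v)\mapsto\Big(\beta v_i-r_{ia}(\mu(\pi))-\sum_jQ_{ija}v_j\Big)_{(i,a)\in B},
\]
is Lipschitz between spaces of equal dimension. By the area formula \citep[Section 3.3]{EG}, almost every point has only finitely many preimages in each bounded set. An equilibrium of the perturbed game with support $B$, together with its value vector $v$, gives a preimage of $(\theta_{ia})_{(i,a)\in B}$. This vector satisfies $\beta\|v\|_\infty\le\|r\|_\infty+\|\theta\|_\infty$. As there are finitely many sets $B$, the claim follows.
\end{proof}

The rule does not need a continuum of agents. Suppose that $N$ agents use $\pi_n$ in round $n$, and let $y_n$ be the time average of their empirical distribution over that round.

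\begin{theorem}
Let the rates be constant and irreducible and the rewards continuous. For every $N\ge1$, almost surely $\dist((x_n,\pi_n),\Eq)\to0$.
\end{theorem}

\begin{proof}
Consider one agent in a round with strategy $\pi$, and fix a state $j$. By \eqref{eq:linear} the vector $h=\int_0^\infty e^{sQ^\pi}(e_j-\mu_j(\pi)\mathbf{1})\,ds$ is bounded uniformly in $\pi$. With time counted from the start of the round,
\[
h(X_s)-h(X_0)+\int_0^s\big(1_{\{X_u=j\}}-\mu_j(\pi)\big)\,du
\]
is a martingale whose increments over unit intervals are bounded. We apply the Azuma--Hoeffding inequality to the first round in which a given $k$ is used, conditionally on the past. Summing over agents and states, the probability that $k$ is labelled in step 3 with $\|y(k)-\mu(\pi^k)\|>\epsilon$ is at most $NC_\epsilon\exp(-c_\epsilon\log^2(2+|k|))$. This is summable over $k\in\mathbb{N}_0^S$. By the Borel--Cantelli lemma $\eta(L)\to0$ almost surely, and Lemma~\ref{lem:sperner} applies.
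\end{proof}

\section{Limits of Learning by Forecasts}
\label{sec:limits}

We now ask whether a different rule could achieve more than Theorem~\ref{thm:main}.

\begin{definition}
A \emph{forecasting rule} assigns to each finite sequence of observations $y_1,\dots,y_{n-1}$ a duration $t_n-t_{n-1}\ge1$, a forecast distribution $\nu_n$ with a density on $\PS$, and a tolerance $\epsilon_n>0$. In a \emph{run} of the rule, the population uses $\int\sigma\,d\nu_n$ in round $n$, and $y_n\in\PS$ is any vector with $\|y_n-m(t_n)\|<\epsilon_n$.
\end{definition}

Such a rule may be discontinuous and may demand any positive accuracy. With $\epsilon_n=1/n$ the reflection process is an example, and Theorem~\ref{thm:main} covers all of its runs.

\begin{theorem}\label{thm:nopoint}
For every forecasting rule on three states there are a game with constant positive rates and continuous rewards, a tie-breaking rule and a run in which $m(t)$ does not converge to an equilibrium distribution.
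\end{theorem}

The reason is that an equilibrium can be moved a fixed distance by changing the best responses on a set of arbitrarily small measure.

\begin{proof}
Suppose that all runs in all such games converge to an equilibrium distribution. We use the dynamics \eqref{eq:three}, a fixed $m_0$, and rewards $r_{ia}=g_a$ with $g$ continuous and $\sum_ag_a=0$. Ties are broken in favour of the smallest action.

All equilibrium distributions lie in $D=\{m:m_a\ge\frac16\text{ for all }a\}$. In the interior of $D$ all actions are used, so an equilibrium there is a zero of $g$. Fix two distinct interior points $p_0,p_1$ of $D$ and put $p_{j+2}=p_j$. Let $K$ be the segment between them, and set $g^0(m)=p_0-m$. If $g=g^0$ on the boundary of $D$, there is no equilibrium on this boundary. Indeed, $m_a=\frac16$ gives $g_a(m)>0$. Hence $g_b(m)<0$ for some $b$, and $m_b>\frac16$ shows that this suboptimal action would have to be used.

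We construct functions $g^j$ that equal $g^0$ on the boundary of $D$ and have $p_j$ as their only zero, each together with a run. We start with any run for $g^0$. Given $g^j$ and its run, our hypothesis yields a round $n_j$, later than the one chosen at the previous stage, such that
\begin{equation}\label{eq:open}
\|m(t_{n_j})-p_j\|<\tfrac13\|p_0-p_1\|\qquad\text{and}\qquad\|y_n-m(t_n)\|<\epsilon_n\quad(n\le n_j).
\end{equation}
Keep $y_1,\dots,y_{n_j}$ fixed, and with them the durations and forecasts up to round $n_j$. By \eqref{eq:three}, changing $\sigma$ on a set $U$ changes $m$ on $[0,t_{n_j}]$ by at most $\max_{n\le n_j}\nu_n(U)$. Since $K$ is a null set, it has an open neighbourhood $U_j$ such that \eqref{eq:open} survives every change of $\sigma$ on $U_j$. We choose the $U_j$ decreasing, contained in the interior of $D$, and within distance $1/(j+1)$ of $K$.

Take a smooth vector field with compact support in $U_j$ that equals $p_j-p_{j+1}$ on $K$. Its time-one map $h$ is a homeomorphism with $h(p_{j+1})=p_j$. Then $g^{j+1}=g^j\circ h$ has $p_{j+1}$ as its only zero and equals $g^j$ outside $U_j$. Thus $y_1,\dots,y_{n_j}$ begin a run for $g^{j+1}$, which we continue with exact observations.

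The $g^j$ are uniformly bounded, and outside $K$ the sequence is locally eventually constant. Hence $g=\dist(\cdot,K)\lim_jg^j$, extended by zero on $K$, is continuous. Outside $U_j$ it has the same maximizers as $g^j$. So the observations form a run for $g$ that satisfies \eqref{eq:open} for every $j$. In this run $m(t)$ does not converge, a contradiction.
\end{proof}

The two-strategy theorem of \citet{Nb} asks only that the nonlinear Markov chains converge to some invariant distribution. Without further conditions, this is not enough for any forecasting rule.

\begin{theorem}\label{thm:hysteresis}
There is a game with four states and two actions that satisfies Assumption~\ref{A1}, with a compact set $Z$ that is forward invariant under all strategies, such that:
\begin{itemize}
\item[(i)] $\Phi^\pi_t(m_0)$ converges for all $\pi\in\Pi^s$ and $m_0\in Z$;
\item[(ii)] $Z$ contains exactly one equilibrium distribution $\bar m$;
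\item[(iii)] every forecasting rule has a run with $m_0\in Z$ in which $m(t)\not\to\bar m$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\mathcal{A}=\{-1,1\}$ and $Z=\{m:m_1+m_2=\frac12\}$. We use the coordinates $p=2(m_1-m_2)$ and $z=2(m_3-m_4)$, which identify $Z$ with $[-1,1]^2$. Put $\chi(p)=8\operatorname{sgn}(p)(|p|-\frac12)^+$, and let $s$ be $2z+\chi(p)$ truncated to $[-1,1]$. Under action $1$ an agent moves from state $2$ to state $1$ at rate one. Under action $-1$ she moves from $1$ to $2$ at rate one. Under both actions she moves from $4$ to $3$ at rate $(1+s)/2$ and back at rate $(1-s)/2$. There are no other transitions, and $r_{ia}(m)=a(p-2z)$. On $Z$ we have $\dot z=s-z$.

(i) Under a stationary strategy $p$ solves a bounded scalar affine equation and converges. The equation for $z$ is then scalar and asymptotically autonomous, and the limiting equation has finitely many rest points. So $z$ converges as well.

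(ii) In an equilibrium with $p>2z$ everybody chooses action $1$. Then $p=1$ and $z=s=1$, which is impossible. The case $p<2z$ is symmetric. If $p=2z$, then $|z|\le\frac12$, and $z=s$ forces $z=0$. The point $p=z=0$ is an equilibrium with uniform mixing.

(iii) Near $\bar m$ we have $\dot z=z$ whatever the agents do. So $m(t)\to\bar m$ requires $z(t_n)=0$ for all large $n$. We construct nested closed discs $B_n\subseteq Z$ of positive radius and observations $y_n$ such that $\|y_n-m(t_n)\|<\epsilon_n$ and $z(t_n)\ne0$ for all $m_0\in B_n$. Given $B_{n-1}$ and $y_1,\dots,y_{n-1}$, the strategy on $[0,t_n]$ is the same for all $m_0\in B_{n-1}$. The map $m_0\mapsto m(t_n)$ is continuous and injective, so it does not send the disc into the line $z=0$. Choose a point with $z(t_n)\ne0$, let $y_n$ be its image, and let $B_n\subseteq B_{n-1}$ be a sufficiently small disc containing the point. Any $m_0\in\bigcap_nB_n$ gives the desired run.
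\end{proof}

\section{General State Spaces}
\label{sec:general}

The proof of parts (i) and (ii) of Theorem~\ref{thm:main} uses little about the model. Let $E$ be a compact metric state space, and let $\rho$ metrize weak convergence on $\PE$.

\begin{assumption}\label{A3}
The stationary strategies form a compact convex subset $\Sigma$ of a normed space. The best response correspondence $\BR$ from $\PE$ to $\Sigma$ has a closed graph and nonempty convex values. On a nonempty compact set $Z\subseteq\PE$, each $\pi\in\Sigma$ generates a semiflow $\Phi^\pi_t(z)$ that is jointly continuous in $(t,\pi,z)$ and satisfies $\sup_{z\in Z}\rho(\Phi^\pi_t(z),\mu(\pi))\to0$ for some $\mu(\pi)\in Z$.
\end{assumption}

As before, $\Eq$ is the set of pairs $(\mu(\pi),\pi)$ with $\pi\in\BR(\mu(\pi))$.

\begin{theorem}\label{thm:general}
There is a deterministic rule, depending only on $E$ and $\rho$, that chooses from past observations a duration and a finitely supported forecast distribution $\nu_n$ for each round and has the following property. Let Assumption~\ref{A3} hold, let $\sigma$ be any selection of $\BR$, and let $m_0\in Z$. If the population uses $\int\sigma\,d\nu_n$ in round $n$, then statements (i) and (ii) of Theorem~\ref{thm:main} hold, with $\rho$ in place of the norm on distributions.
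\end{theorem}

The rule monitors more and more moments of the population as it refines its grid. The proof is in the appendix.

\begin{example}
Let $E$ be a flat torus. In the discounted model of \citet{Mou}, an agent with forecast $x\in\PE$ solves
\[
\beta v-\Delta v+H(y,Dv)=F(y,x)
\]
and follows $dY=b[x](Y)\,dt+\sqrt2\,dW$, where $b[x]=-H_p(\cdot,Dv)$. Suppose that $F$ is Lipschitz in $(y,x)$ for the Wasserstein distance, that $H$ and $H_p$ are locally Lipschitz, and that $H$ grows at most linearly. Then the equation has a unique classical solution, and $x\mapsto v$ is Lipschitz into $C^2$ \citep[Lemma 2.1 and Corollary 2.4 of the arXiv version]{Mou}.

So $b[x]$ is continuous in $x$ and has uniformly bounded supremum norm and Lipschitz constant. Let $\Sigma$ consist of all vector fields with these bounds, with the supremum norm, and put $\BR(x)=\{b[x]\}$. The law of $Y_t$ depends continuously on time, drift and initial law. By Doeblin's condition it converges uniformly in the initial law. Hence Assumption~\ref{A3} holds with $Z=\PE$. Myopic agents can therefore reach the set of stationary equilibria from every initial distribution, without monotonicity or smallness of $F$.
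\end{example}

\appendix
\section{Appendix}

We use the Freudenthal--Kuhn triangulation of $\R^d$ \citep{Todd}. Its $d$-simplices, which we call \emph{cells}, have an integer vertex $c$ and the vertices obtained from it by adding the $d$ unit vectors one after another in some order. The cells are the closed chambers of the hyperplanes on which some $c_i$ or some $c_i-c_j$ is an integer. We apply this in the coordinates $c_i=k_i+\dots+k_d$, where $k_i$ denotes the $i$-th coordinate of $k$. The hyperplanes become $k_i+\dots+k_j\in\mathbb{Z}$, and the following facts are immediate.

\begin{itemize}
\item The orthant $\R^d_+$, its faces and its integer level sets are subcomplexes. The triangulation of $\R^{d+1}_+$ restricts to that of $\R^d_+$ on the face $k_{d+1}=0$.
\item Each cell has volume $1/d!$, and its vertices are pairwise neighbours.
\item The only cell of the orthant that contains $0$ has the vertices $0,e_1,\dots,e_d$.
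\item In the coordinates $c$, the vertices of a cell form a cycle whose steps are the unit vectors and $(-1,\dots,-1)$. Replacing a vertex $k$ by $k^-+k^+-k$ exchanges two consecutive steps. This gives the other cell that contains the facet opposite to $k$.
\end{itemize}

A labelling of nonzero vertices is \emph{proper} if a vertex has label $i$ only when its $i$-th coordinate is positive.

\begin{proof}[Proof of Lemma~\ref{lem:path}]
Let $d=S$ and consider first a fixed proper labelling of $\mathbb{N}_0^S\setminus\{0\}$. Call a facet of a cell a \emph{door} if its vertices are nonzero and carry all labels $1,\dots,S$. A door lies in no coordinate hyperplane, so it belongs to exactly two cells of the orthant. The cell containing $0$ has exactly one door. Every other cell has no door or exactly two, and in the latter case they are opposite to the two vertices with equal labels.

Thus cells and doors form a graph with degrees at most two, in which only the cell containing $0$ has degree one. The path that starts there is infinite and never repeats a cell. Steps 1 and 4 of Definition~\ref{def:process} follow exactly this path.

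In the process the labels are revealed over time. They are proper by \eqref{eq:label} and are never changed. After any number of rounds they can therefore be extended to a fixed proper labelling, whose path agrees with the process so far. By induction the process is well defined, and the lists of different rounds are different cells of the orthant.

The entries other than $k_n$ form the door through which the cell of round $n$ was entered. This door contains $k_{n-1}$ if $n\ge2$, which proves (i). If $|k_n|\le L$, the cell lies in $\{k\ge0:|k|\le L+1\}$. This set has volume $(L+1)^S/S!$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Step 1: Coordinates.} Choose a dense sequence $\varphi_2,\varphi_3,\dots$ in $C(E;[0,1])$. Put $J_i(m)=2^{-i}\int\varphi_i\,dm$ for $i\ge2$ and $J_1(m)=1-\sum_{i\ge2}J_i(m)$. Then $J(m)$ is a probability vector on $\mathbb{N}$, and $J$ is an affine homeomorphism of $\PE$ onto a compact convex subset of $\ell^2$. Let $P:\ell^2\to\PE$ be the nearest point projection onto this set, followed by $J^{-1}$. It is uniformly continuous and satisfies $P(J(m))=m$.

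For a finitely supported count vector $k\ne0$ put $x(k)=P(k/|k|)$. A round with $k$ lasts $T(k)$. If $y(k)$ is observed at the end of the first such round, we give $k$ the first label $i$ with
\begin{equation}\label{eq:label2}
k_i>0\qquad\text{and}\qquad k_i/|k|\ge J_i(y(k)).
\end{equation}
Such an $i$ exists for the same reason as in \eqref{eq:label}. The vector $e_1$ has label $1$ from the start.

\emph{Step 2: A path of growing dimension.} Regard $\R^d$ as a subspace of $\R^{d+1}$, and for $d\ge1$ let
\[
A_d=\{k\in\R^d_+:|k|=d^2\},\qquad M_d=\{k\in\R^d_+:d^2\le|k|\le(d+1)^2\}\cup A_{d+1}.
\]
The two $d$-dimensional pieces of $M_d$ are glued along the top of the first, which is the face $k_{d+1}=0$ of the second. Given a proper labelling, a \emph{door of order $d$} is a $(d-1)$-simplex of $M_d$ with labels $1,\dots,d$. It lies in no face $k_i=0$ with $i\le d$. Hence it belongs to exactly two $d$-simplices of $M_d$, unless it lies in $A_d$, in which case it belongs to exactly one.

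Let $F$ be a door of order $d$. Each $d$-simplex of $M_d$ containing $F$ has one further vertex. If its label is at most $d$, we join $F$ to the second door of order $d$ in that simplex. If its label is $d+1$, the simplex lies in $A_{d+1}$ and is itself a door of order $d+1$, and we join $F$ to it. By the last rule, a door of order $d\ge2$ that lies in $A_d$ is joined to exactly one door of order $d-1$.

So every door has degree two, except $A_1=\{e_1\}$, which has degree one. The path $F_1=\{e_1\},F_2,\dots$ is therefore infinite and never repeats a door. There are finitely many doors of each order, so the order $d_n$ of $F_n$ tends to infinity.

The step from $F_n$ to $F_{n+1}$ needs the label of one new vertex, or of none if the order decreases. In round $n$ we use this vertex $k_n$, or in the second case the vertex of $F_{n+1}$ with label $1$. As in the previous proof, it does not matter that the labels are revealed over time. The set $F_n\cup\{k_n\}$ spans a simplex of $M_{d_n}$, and $k_{n-1}\in F_n$.

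\emph{Step 3: Forecasts.} Call $k$ and $k'$ \emph{adjacent} if they are vertices of a common simplex of some $M_d$. Then their levels differ by at most one, and
\begin{equation}\label{eq:mesh}
\big\|k/|k|-k'/|k'|\big\|\le(d+2)/d^2 .
\end{equation}
Hence $\rho(x(k),x(k'))\to0$ uniformly over adjacent pairs as $|k|\to\infty$.

For $j\in\mathbb{N}$ choose a finite $1/j$-net of $\PE$. Let $\lambda_j(x)$ be the probability measure that gives each net point $z$ a weight proportional to $(2/j-\rho(x,z))^+$. Each $\lambda_j$ is uniformly continuous in total variation. Define $\lambda_s$ for real $s\ge1$ by linear interpolation.

Choose levels $L_j$ with $L_{j+1}\ge L_j+j$ so large that the following holds: for adjacent $k,k'$ with $|k|\ge L_j$ and all $l\le j+1$, the measures $\lambda_l(x(k))$ and $\lambda_l(x(k'))$ are $1/j$-close in total variation. Let $s(\cdot)$ be piecewise linear with $s(L_j)=j$, and equal to $1$ below $L_1$. Put
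\[
\nu_k=\lambda_{s(|k|)}(x(k)),\qquad\pi^k=\int\sigma\,d\nu_k ,
\]
and use $\nu_{k_n}$ in round $n$. The rule defined in this way depends only on $E$ and $\rho$. As $|k|\to\infty$, the support of $\nu_k$ shrinks to $x(k)$, and the total variation distance of $\nu_k$ and $\nu_{k'}$ tends to zero uniformly over adjacent pairs. Since $\Sigma$ is bounded, so does $\|\pi^k-\pi^{k'}\|$.

\emph{Step 4: Convergence.} The proof of Lemma~\ref{lem:uniform} uses only compactness and joint continuity, so the lemma holds under Assumption~\ref{A3}. In particular, $\rho(y(k),\mu(\pi^k))\le\gamma(T(k))$. Write $\pi_n=\pi^{k_n}$, $p^n=k_n/|k_n|$ and $q^n=J(\mu(\pi_n))$.

Fix $i$. For large $n$, some vertex of $F_n$ has label $i$, and it is adjacent to $k_n$. Thus \eqref{eq:label2}, \eqref{eq:mesh} and Step 3 give $\limsup_n(q^n_i-p^n_i)\le0$. Since $q^n_i\le2^{-i}$ for $i\ge2$, dominated convergence yields
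\[
\|p^n-q^n\|=2\sum_i(q^n_i-p^n_i)^+\to0 .
\]
Applying $P$, we obtain $\rho(x(k_n),\mu(\pi_n))\to0$.

If $(x(k_n),\pi_n)\to(\bar m,\bar\pi)$ along a subsequence, then $\bar m=\mu(\bar\pi)$. Moreover, $\pi_n$ is a convex combination of best responses to forecasts that tend to $\bar m$. As $\BR$ is upper semicontinuous with closed convex values, $\bar\pi\in\BR(\bar m)$. Finally, $k_{n-1}$ and $k_n$ are adjacent, so \eqref{eq:start} and \eqref{eq:track} hold with $\rho$ in place of the norm. Statements (i) and (ii) now follow as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
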